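# The Price of Sub-Linear Time in Offer Set Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms must choose offer sets from catalogs that are too large to scan while a user waits. Farias, Li and Sinha showed how to do so in sub-linear time, with essentially the greedy ratio $1-1/e$, when each user's interest is confined to a polynomially small part of the catalog. We determine the best ratio available without this sparsity assumption.

We allow any monotone submodular reward, given by a value oracle, that depends on the user only through the distances to the offered items and is non-increasing in those distances. Users are mixtures of a fixed number of types, with distances and mixture weights in a quasi-polynomial range. In Euclidean space, for any $\eta>0$, our algorithm takes $n^{1+\eta}$ preprocessing time and $n^{1-\delta}$ time per user for some $\delta>0$, up to factors polynomial in the dimension and the offer size. In expectation it earns a fraction arbitrarily close to
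$$\alpha=\frac{4e-5-\sqrt{8e^2-28e+25}}{2e}\approx 0.5600$$
of the optimum computed with distances inflated by any fixed factor $c>1$. This constant is optimal. For every polynomial bound on preprocessing and every ratio above $\alpha$, there is a $c>1$ at which that ratio cannot be reached with $o(n)$ oracle calls per user.

## 1. Introduction

When a user opens a page, a platform has a few milliseconds to pick $k$ items from a catalog of $n$. The items should suit the user, and they should not be redundant with one another. Relevance is usually modeled by embedding users and items in a metric space. Redundancy is usually modeled by a submodular reward. Near neighbor search handles the first in sub-linear time, and the greedy algorithm handles the second in linear time.

Farias, Li and Sinha (2020) combined the two. They use near neighbor search to sample a short list of candidates and then run the greedy algorithm on it. The list is short because of a *sparsity* assumption: for every user type, the rewards of the $n$ single-item offers sum to at most $n^\beta$, with $\beta<1$.

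Sparsity fails once a user has a moderate interest in a constant fraction of the catalog. For instance, it fails for the logit model on the unit sphere with a fixed temperature and a fixed outside option. We can then no longer retrieve everything the user likes. Nor can we safely keep only the closest items, since they may all duplicate one another. This leaves a basic question. Can offer sets still be optimized in sub-linear time, and if so, how much reward must be given up?

### 1.1. Our Contributions

We answer this question for monotone submodular rewards in which the user enters only through distances, with closer being better. Interactions among the items are otherwise arbitrary and need not be related to the embedding. As in approximate near neighbor search, the benchmark $\mathrm{OPT}_c$ is the optimum after all user–item distances are multiplied by $c$. Section 2 states the model precisely.

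1. **A Sub-linear Time Algorithm without Sparsity:** For users with a fixed number of types, we obtain $(\alpha-\epsilon)\mathrm{OPT}_c$ in sub-linear time after almost linear preprocessing (Theorem 1). This holds for every $c>1$ in Euclidean space. It holds for every $c>3$ in any metric space with the near neighbor structures assumed by Farias et al. There is no additive error.

2. **A Matching Lower Bound:** No fixed polynomial amount of preprocessing gives a ratio above $\alpha$ for all $c>1$ with $o(n)$ oracle calls per user (Theorem 2). The bound is unconditional. It holds for a single user type, constant $k$, and dimension $O(\log n)$. In this model, sub-linear time therefore costs exactly $1-1/e-\alpha\approx0.072$ in the ratio.

3. **A New Summary for Submodular Functions:** Our main tool is a distribution over items whose independent draws stand in for the part of the optimal set that we fail to retrieve. It also raises the ratio of the polynomial-time two-party protocol of Feldman et al. (2020) from $0.514$ to $\alpha-\epsilon$.

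Our result complements that of Farias et al. Under sparsity, they allow many types and a more general dependence on the user, and they do not inflate distances. In our model, some limit on the number of types is necessary under the Strong Exponential Time Hypothesis (Proposition 1).

Section 3 explains the idea of the algorithm and derives the constant $\alpha$. Section 4 builds the data structure, and Section 5 gives the lower bounds. Deferred proofs are in the appendix.

### 1.2. Related Work

**Real-Time Offer Sets:** Sinha and Tulabandhula (2017) use similarity search for assortments under a single logit model. An et al. (2025) give a sub-linear time algorithm for one attention layer under rank assumptions. Diverse near neighbor search has been studied for particular objectives (Abbar et al. 2013, Barman et al. 2026). A standard approach stores a composable coreset in each hash bucket. For coverage objectives, however, coresets of size $\mathrm{poly}(k)$ lose a factor polynomial in $k$ (Indyk et al. 2014). We know of no earlier constant ratio for general submodular rewards with sub-linear queries, almost linear preprocessing and no sparsity assumption.

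**Submodular Maximization with Limited Information:** The closest technical work is that of Feldman et al. (2020), where one party summarizes its items for another. They prove that $2/3$ is optimal with unlimited computation, give a polynomial-time $0.514$-approximation, and connect the problem to robustness against deletions.

Our summary uses non-oblivious local search, in the spirit of Filmus and Ward (2014). Choosing at random among many good items is a device from deletion-robust optimization (Kazemi et al. 2018). Our hard instances combine the hidden-optimum arguments of Nemhauser and Wolsey (1978) and Vondrák (2013) with the idea behind the $2-\sqrt2$ streaming bound of Huang et al. (2022), in which good items cannot be recognized until a further item appears.

**Approximate Nearest Neighbors:** Tabulating answers for all short sketches of a query goes back to Kushilevitz et al. (2000). Our sketches use random landmarks, as in Thorup and Zwick (2005), and the random hyperplanes of Charikar (2002). They are so short that polynomially many distances may be estimated wrongly, and the summary has to tolerate those errors.

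## 2. Model and Assumptions

Let $V$ be a set of $n$ items located in a metric space $(\mathcal M,d)$. Several items may share a location. A user is a distribution over types $u_1,\dots,u_m\in\mathcal M$, with probabilities $\rho_1,\dots,\rho_m$. We write $F(S;\tau)$ for the reward from offering $S$ to a type at distance $\tau(v)$ from each $v\in S$. It depends on $\tau$ only through its values on $S$.

**Assumption 1.** *For every $\tau:V\to[0,\infty)$, the function $F(\cdot\,;\tau)$ is monotone and submodular, with $F(\emptyset;\tau)=0$. Moreover, $F(S;\tau)$ is non-increasing in each $\tau(v)$.*

For $c\ge1$, define
$$g_c(S)=\sum_{i=1}^m\rho_i\,F\big(S;\,c\,d(\cdot,u_i)\big),\qquad \mathrm{OPT}_c=\max_{|S|\le k}g_c(S).$$
The true objective is $g=g_1$.

The items, the budget $k$, and a value oracle for $F$ are available during preprocessing. The user arrives afterwards, and the oracle remains available. An oracle call counts as one step. Expectations are over all of the algorithm's randomness, for a fixed user.

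### 2.1. User and Item Embedding

We need a bound on numerical precision.

**Assumption 2.** *There is a known $\Delta$, with $\log\Delta\le\mathrm{polylog}(n)$, such that every non-zero type–item distance lies in $[1/\Delta,\Delta]$ and every $\rho_i$ is at least $1/\Delta$.*

We treat two settings.

- **Euclidean:** $\mathcal M=\mathbb R^D$ and $c>1$.
- **General:** $c>3$, distances can be evaluated in unit time, and $\mathcal M$ admits the following structures. For any radius $r$ and constants $c'>1$ and $\beta<1$, there is a structure with query time $O(n^{\beta'})$, where $\beta'=\beta'(c',\beta)<1$. Whenever at most $n^\beta$ items lie within $c'r$ of the query, it reports each item within $r$ with probability at least $1/2$.

The second setting is Assumption 2 of Farias et al. In that setting, read $D=1$ in all running times.

Inflating distances cannot be avoided in general. With $m=k=1$ and a threshold reward, any positive ratio against $\mathrm{OPT}_1$ solves exact near neighbor search. Under the Strong Exponential Time Hypothesis (SETH), this is impossible in high dimensions with polynomial preprocessing and query time $n^{1-\delta}$ (see Rubinstein 2018).

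### 2.2. Examples

**Conversion with Correlated Utilities:** Let
$$F(S;\tau)=\mathsf P\Big(\max_{v\in S}\,[\chi_v(\tau(v))+\varepsilon_v]>\varepsilon_\emptyset\Big),$$
where each $\chi_v$ is non-increasing and the noise has an arbitrary joint law. This includes the nested logit and probit models.

**Coverage among Relevant Items:** For any monotone submodular $\Psi$ with $\Psi(\emptyset)=0$, such as the number of topics covered, let $F(S;\tau)=\Psi(\{v\in S:\tau(v)\le r\})$.

**Determinantal Diversity:** For arbitrary feature vectors $x_v$, let
$$F(S;\tau)=\log\det\Big(I+\sum_{v\in S}(1+\tau(v))^{-L}x_vx_v^\top\Big).$$
Here concavity gives $\mathrm{OPT}_c\ge c^{-L}\mathrm{OPT}_1$. For fixed $L>0$, our Euclidean guarantee therefore holds against the true optimum, by taking $c$ close to $1$.

## 3. Algorithm Overview

The algorithm has two steps.

(a) Map the user to a short key. Retrieve a sub-linear candidate list $C$ and distributions $\mu_1,\dots,\mu_k$ over items, which were computed for that key in advance.

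(b) For each $j=0,\dots,k$, draw $j$ items independently from $\mu_j$ (none if $j=0$), and add $k-j$ items from $C$ greedily. Return the best of these $k+1$ sets.

The list $C$ may miss part of the optimal set. If it misses $j$ items, the draws from $\mu_j$ must replace them. We now identify the property of $\mu_j$ that makes this work.

Put $w=1/e$. Let $t\approx2.665$ be the positive root of $(e-2)(t^2-2)=t+1$, and set
$$\lambda=\frac{w}{t^2-2}\approx0.0721,\qquad \alpha=1-w-\lambda .$$
Solving the quadratic gives the expression for $\alpha$ in the abstract. The definitions imply
$$w+\lambda(t+1)=1-w,\qquad \frac w2+\lambda\Big(\frac{t^2}2+t\Big)=1-w. \tag{1}$$

Let $G$ be monotone submodular with $G(\emptyset)=0$, and write $G(v\mid R)=G(R\cup\{v\})-G(R)$. Fix $j\ge1$ and a distribution $\mu$ on $V$. Let $R_i$ be the set formed by the first $i$ terms of an independent sequence drawn from $\mu$. Define
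$$\omega(x)=w\mathbf 1_{[0,1]}(x)+\lambda\mathbf 1_{[0,t]}(x),\qquad \omega_i=\int_{i/j}^{(i+1)/j}\omega(x)\,dx .$$
The *score* of an item, and the mean score, are
$$s_{j,\mu}(v)=\sum_{i\ge0}\omega_i\,\mathsf E\,G(v\mid R_i),\qquad \bar s_{j,\mu}=\mathsf E_{v\sim\mu}\,s_{j,\mu}(v).$$

**Lemma 1.** *Let $A,B\subseteq V$ with $|A|=j$. If $s_{j,\mu}(v)\le\bar s_{j,\mu}+\xi$ for all $v\in A$, then*
$$w\,\mathsf E\,G(R_j)+(1-w)\,\mathsf E\,G(R_j\cup B)\ \ge\ \alpha\,G(A\cup B)-j\xi .$$

**Proof of Lemma 1.** Let $h$ and $H$ be the piecewise linear functions with
$$h(i/j)=\mathsf E\,G(R_i),\qquad H(i/j)=\mathsf E\,G(R_i\cup B).$$
Then $h\le H$. The increments of $H$ are non-negative and, by submodularity, non-increasing. Hence $\phi=G(A\cup B)-H$ is convex and non-increasing.

Monotonicity and submodularity give $\phi(i/j)\le\sum_{v\in A}\mathsf E\,G(v\mid R_i)$. Also,
$$j\bar s_{j,\mu}=\int\omega h'=wh(1)+\lambda h(t).$$
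It follows that
$$\int\omega\phi\ \le\ \sum_i\omega_i\,\phi(i/j)\ \le\ \sum_{v\in A}s_{j,\mu}(v)\ \le\ wh(1)+\lambda h(t)+j\xi .$$
Adding the inequality $\lambda\phi(t)\le\lambda G(A\cup B)-\lambda h(t)$, we get
$$\int\omega\phi+\lambda\phi(t)\ \le\ wh(1)+\lambda G(A\cup B)+j\xi .$$
By (1), the measure with density $\omega$ and an additional atom $\lambda$ at $t$ has mass $1-w$ and barycenter $1$. By Jensen's inequality, the left side is at least $(1-w)\phi(1)$. Rearranging proves the lemma. ∎

The left side of Lemma 1 is what the greedy phase secures. Suppose $B\subseteq C$ and $|B|\le k-j$. By the standard analysis (Nemhauser et al. 1978), $k-j$ greedy steps over $C$, starting from a set $R$, produce a set $S$ with
$$g(S)\ge w\,g(R)+(1-w)\,g(R\cup B). \tag{2}$$
So $C$ need only contain the items whose scores are noticeably above the mean.

## 4. Our Approach in Detail: Precomputed Stand-Ins

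Two tasks remain. We must find distributions for which few items score above the mean. We must also do this before the user is known.

### 4.1. Computing the Distributions

**Lemma 2.** *Let $G$ be as above, $1\le N\le n/2$, and $\epsilon\in(0,1)$. Let $W$ be the $N$-th largest singleton value of $G$. In time $n\cdot\mathrm{poly}(k,1/\epsilon,\log n)$, a randomized procedure finds a list $\Lambda$ of at most $(k+1)N$ items and distributions $\mu_1,\dots,\mu_k$, each supported on $O(k^3/\epsilon^2)$ items, such that:*

1. *$\Lambda$ contains $N$ items of singleton value at least $W$.*
2. *With probability at least $1-\epsilon$, we have $s_{j,\mu_j}(v)\le\bar s_{j,\mu_j}+\epsilon W/k$ for all $j$ and all $v\notin\Lambda$.*
3. *Any fixed $X\subseteq V$ meets the union of the supports with probability $O(k^4\epsilon^{-2}|X|/N)$.*

The proof is in Appendix A.1. As long as more than $N$ items score too high, the procedure moves a little mass onto one of them, chosen at random. Each move increases a bounded potential. The third property protects us against items whose distances have been misjudged.

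### 4.2. Replacing the User by a Key

We assign each type $u$ a key $\kappa(u)$, and each key a function $\tau_\kappa:V\to[0,\infty)$ of proxy distances. Call an item $v$ *faithful* to $u$ if
$$d(v,u)\le\tau_{\kappa(u)}(v)\le c\,d(v,u).$$

**Lemma 3.** *In either setting of Section 2.1, there is a $\theta\in(0,1]$, depending only on $c$, for which the following holds. For each fixed $\gamma\in(0,1/4]$, there is a random scheme with at most $n^{6\gamma/\theta^2}\mathrm{polylog}(n)$ keys such that, for every type $u$:*

1. *The expected number of items unfaithful to $u$ is $O(n^{1-\gamma})$.*
2. *The key $\kappa(u)$ and a list $\Gamma(u)$ can be found in expected time $n^{1-\delta_0}\mathrm{poly}(D)$, for some $\delta_0>0$.*
3. *Each item is both unfaithful to $u$ and absent from $\Gamma(u)$ with probability $O(n^{-\gamma})$.*

*Building the scheme takes time $n\cdot\mathrm{poly}(D,\log n)$ per key. The general setting also uses $\mathrm{polylog}(n)$ near neighbor structures. In the Euclidean setting, $\theta=(1-1/c)/8$ and $\delta_0=\gamma$.*

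The proof is in Appendix A.2.

### 4.3. Aside: A Two-Party Protocol

Suppose Alice and Bob each hold some items. Alice sends one message, and Bob must then choose $k$ items from the union of their holdings.

Alice applies Lemma 2 to her items with $N=1$. She sends $\Lambda$ and, for each $j$, a set of $j$ draws from $\mu_j$. Bob carries out step (b), with $C$ consisting of $\Lambda$ and his own items. His output is worth at least $W$, so Lemma 1 and (2) give an expected ratio of $\alpha-O(\epsilon)$. The protocol runs in polynomial time and sends $O(k^2)$ items. The $0.514$ protocol of Feldman et al. sends $O(k)$.

### 4.4. Putting It All Together

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, in either setting of Section 2.1. Fix $m$, $c$ and $\epsilon,\eta\in(0,1)$. There is a $\delta>0$ and a randomized data structure that, for any user with at most $m$ types, returns a set $S$ with $|S|\le k$ and*
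$$\mathsf E\,g(S)\ge(\alpha-\epsilon)\,\mathrm{OPT}_c$$
*in expected time $n^{1-\delta}\mathrm{poly}(k,D)$. Preprocessing takes time and space $n^{1+\eta}\mathrm{poly}(k,D)$, plus $\mathrm{polylog}(n)$ near neighbor structures in the general setting. In the Euclidean setting, $\delta=\Omega(\eta(1-1/c)^2/m)$.*

**Proof of Theorem 1.** Set $\gamma=\eta\theta^2/(12m)$ and $N=\lceil n^{1-\gamma/2}\rceil$. If $k>n^{\gamma/10}$, the ordinary greedy algorithm already meets the time bound, and its ratio exceeds $\alpha$. We may therefore assume that $k\le n^{\gamma/10}$ and that $n$ is large.

*Preprocessing.* Round each $\rho_i$ down to a power $\tilde\rho_i$ of $1-\epsilon$. A user's key consists of these rounded weights and the keys $\kappa_i$ of its types. There are at most $n^{\eta/2}\mathrm{polylog}(n)$ user keys. For each of them, apply Lemma 2 with fresh randomness to
$$G(S)=\sum_i\tilde\rho_i\,F(S;\tau_{\kappa_i}),$$
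and store the result.

*Query.* Retrieve the summary for the user's key and put $C=\Lambda\cup\bigcup_i\Gamma(u_i)$. Carry out step (b) with the true objective $g$, obtaining sets $S_0,\dots,S_k$. Let $S$ be the best of them. The time bounds follow with $\delta=\min\{\delta_0,\gamma/10\}$.

*A good event.* Fix a set $O$ attaining $\mathrm{OPT}_c$. Let $X$ be the set of items unfaithful to at least one of the user's types. Then $\mathsf E|X|=O(n^{1-\gamma})$. Both $X$ and the key are determined by the randomness of Lemma 3, which is independent of that of Lemma 2. With probability $1-\epsilon-o(1)$, all of the following hold:

- Property 2 of Lemma 2 holds for this key.
- $|X|<N$, by Markov's inequality.
- The supports avoid $X$, since $k^4n^{-\gamma/2}=o(1)$.
- $O\cap X\subseteq C$, since $kn^{-\gamma}=o(1)$.

Condition on any such outcome.

*Approximation.* For the analysis only, define $\hat G$ like $G$, but use the true distances for items in $X$. By Assumption 1, $\hat G$ is monotone submodular and
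$$(1-\epsilon)g_c\le\hat G\le g.$$
It agrees with $G$ on subsets of $V\setminus X$.

Let $A=O\setminus C$, $B=O\cap C$ and $j=|A|$. If $j=0$, then (2) gives $g(S_0)\ge(1-w)\mathrm{OPT}_c$. Otherwise, $A$ avoids both $X$ and $\Lambda$. The scores of its items, and the mean score, are thus the same under $G$ and $\hat G$. Combining (2) with Lemma 1 for $\hat G$,
$$\mathsf E\,g(S_j)\ge\alpha(1-\epsilon)\mathrm{OPT}_c-\epsilon W.$$

Since $|X|<N$, some item of $\Lambda\setminus X$ has $G$-value at least $W$. Hence $g(S_0)\ge W$. In both cases we obtain
$$(1+\epsilon)\,\mathsf E\,g(S)\ge\alpha(1-\epsilon)\mathrm{OPT}_c.$$
Removing the conditioning and rescaling $\epsilon$ completes the proof. ∎

## 5. Lower Bounds

We now show that $\alpha$ cannot be improved, and that the number of types cannot be left unrestricted.

### 5.1. The Approximation Ratio

**Theorem 2.** *For every $\epsilon>0$ and integer $p\ge1$, there are constants $c>1$ and $k$ for which the following holds. No randomized algorithm making at most $n^p$ oracle calls in preprocessing, and $o(n)$ expected calls per user, guarantees $\mathsf E\,g(S)\ge(\alpha+\epsilon)\mathrm{OPT}_c$ under Assumptions 1 and 2. This is so even for users with one type, in Euclidean dimension $O(\log n)$, and with unlimited memory and computation.*

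The optimal set will have two hidden parts. One lies in a bulk of $n/2$ items that everyone likes. It can be recognized only in the presence of items from the user's favorite clusters. Preprocessing cannot guess those clusters, and once the user reveals them, it is too late to scan the bulk. The other part is hidden within those clusters.

**Proof of Theorem 2.**

*Step 1: An extremal pair of functions.* Choose $a,b>0$ with
$$a+b=1,\qquad \frac ab=\frac{2(e+t-1)}{(t-1)^2}.$$
Put $z=ta$ and $Z=2a^2+2az+z^2$. Since $t<1+2e/3$, we have $(t-1)a/b>5$. This gives $z-1>4b$ and $a>2/3$.

For $x\ge0$, define
$$P(x)=\frac{(z-x)_+^2}{Z},\qquad Q(x)=\begin{cases}2a(a+z-x)/Z,&x\le z,\\ 2a^2e^{-(x-z)/a}/Z,&x\ge z,\end{cases}\qquad E=P+Q.$$
These functions are continuously differentiable, non-negative, convex and non-increasing. They satisfy $E(0)=1$ and $E'=-Q/a$. We claim that
$$Q(x)+e^{-(1-x)/b}P(x)\ge1-\alpha\qquad\text{for }0\le x\le1. \tag{3}$$

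The second derivative of the left side is a positive multiple of $(z-x)^2-4b(z-x)+2b^2$. This is positive because $z-1>4b$. The first derivative at $x=a$ is
$$\frac aZ\Big[-2+w\Big((t-1)^2\frac ab-2(t-1)\Big)\Big]=0.$$
The minimum is therefore at $x=a$, where the value is
$$\frac{2t+w(t-1)^2}{t^2+2t+2}=w+\lambda.$$
The last equality follows from $w=\lambda(t^2-2)$ and $1-2w=\lambda(t+1)$. This proves (3).

*Step 2: Items and secrets.* Fix a small $\zeta\in(0,1/4)$. Let $T=2p$ and $J=\lceil T/\zeta\rceil$. Choose $k$ so large that $K=bk/J$ is at least $T/\zeta$. All of these are constants.

There are $n=2M^2$ items: $M^2$ *bulk* items, and $M$ clusters $V_1,\dots,V_M$ of $M$ items each. Choose the following secrets uniformly at random:

- a set $I$ of $J$ cluster indices;
- a set $A$ of $\lfloor ak\rfloor$ bulk items;
- a set $B$ containing $\lfloor K\rfloor$ items from each $V_i$ with $i\in I$.

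*Step 3: A submodular function.* Given a set $S$, let $kx$ be its number of bulk items outside $A$, and let $ky=|S\cap A|$. For each cluster, put $n_i=|(S\cap V_i)\setminus B|$, $b_i=|S\cap V_i\cap B|$, and
$$q_i=1-e^{-n_i/K}\cdot e^{-\min\{b_i,T\}/K}\Big(1-\frac{(b_i-T)_+}{K}\Big),\qquad q=\frac1J\sum_{i\in I}q_i.$$
The quantity $1-q_i$ is a function of $n_i$ times a function of $b_i$, each non-negative, convex and non-increasing. So $q_i$ is monotone submodular in $S$. When $b_i\le T$, it equals $1-e^{-|S\cap V_i|/K}$.

Next define
$$L(x,y)=\begin{cases}E(x+y)-P(x+\zeta),&0\le y\le\zeta,\\ \big(1-(y-\zeta)/a\big)\,Q(x+\zeta),&\zeta\le y\le a.\end{cases}$$
Since $E'=-Q/a$, this function is continuously differentiable. Its partial derivatives are non-positive, and they are non-decreasing in both variables. This is immediate on the second piece, and for $\partial_yL=E'(x+y)$ on the first. The remaining derivative is
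$$\partial_xL=Q'(x+y)+P'(x+y)-P'(x+\zeta).$$
For it, the claim follows because $y\le\zeta$ and $P''$ is non-negative and non-increasing.

Now set
$$\Psi_0(x,y,q)=1-L(x,y)-\big(1-(q-\zeta)_+\big)P(x+\zeta)+\min\{q,\zeta\}.$$
Its derivative in $q$ is $1$ for $q<\zeta$, and $P(x+\zeta)\le1$ for $q>\zeta$. Thus all three partial derivatives of $\Psi_0$ are non-negative, and each is non-increasing in every variable. Also $\Psi_0(0,0,0)=0$.

Adding an item to $S$ raises at most one of $x,y,q$, by an amount that is non-increasing in $S$. Hence $\Psi_0(x,y,q)$ is monotone submodular in $S$. Sums and truncation preserve this property, so it also holds for
$$\Psi(S)=\min\Big\{1,\ \Psi_0(x,y,q)+\frac1J\sum_{i\notin I}q_i+\frac{\zeta|S|}k\Big\}.$$

*Step 4: The embedding.* Take unit vectors $e_1,\dots,e_M$ with $|\langle e_i,e_{i'}\rangle|\le1/(10J^2)$ for $i\ne i'$. Random sign vectors provide these in dimension $O(\log n)$. Place the bulk at the origin and $V_i$ at $e_i$. These locations do not depend on the secrets.

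The user has the single type $u=\sum_{i\in I}e_i$. Its squared distance to the bulk, and to the clusters in $I$, is at most $J+0.1$. Its squared distance to every other cluster is at least $J+0.7$. Define
$$F(S;\tau)=\Psi\big(\{v\in S:\tau(v)^2\le J+0.5\}\big),\qquad c^2=\frac{J+0.5}{J+0.1}.$$
Assumptions 1 and 2 hold. Both $g$ and $g_c$ discard the clusters outside $I$ and then apply $\Psi$.

*Step 5: The gap.* The set $A\cup B$ has at most $k$ items. For it, $x=0$, $y\ge a-\zeta$ and $q\ge1-(T+1)/K\ge1-2\zeta$. Therefore
$$\mathrm{OPT}_c\ge1-\frac{2\zeta}aQ(\zeta)-3\zeta P(\zeta)\ge1-3\zeta.$$

Call $S$ *ordinary* if $S\cap A=\emptyset$ and $|S\cap B|\le T$. If $S$ is ordinary and $|S|\le k$, concavity gives $q\le1-e^{-(1-x)/b}$. By (3),
$$g(S)\le1-E(x)+qP(x)+2\zeta=1-Q(x)-(1-q)P(x)+2\zeta\le\alpha+2\zeta.$$
It remains to show that the algorithm's output is ordinary with probability $1-o(1)$.

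*Step 6: Indistinguishability.* Fix the algorithm's coins. Each oracle call evaluates $\Psi$ on a set of its choosing. Consider the function
$$\Psi_1(S)=\min\Big\{1,\ 1-E\Big(\frac{|S\cap\text{bulk}|}{k}\Big)+\frac1J\sum_{i=1}^M\big(1-e^{-|S\cap V_i|/K}\big)+\frac{\zeta|S|}k\Big\},$$
which involves no secrets. Let $\Psi_2$ be defined like $\Psi$, with the same $I$ but with $A=B=\emptyset$. All three functions equal $1$ when $|S|\ge k/\zeta$. Only sets of bounded size can distinguish them.

We have $\Psi(S)=\Psi_1(S)$ if $S$ meets at most $T$ clusters of $I$ and contains at most $T$ items from each of $A$ and $B$. Indeed, in that case $q\le\zeta$ and $y\le\zeta$. A fixed set of bounded size violates this condition with probability $O(M^{-T-1})$.

Likewise, $\Psi(S)=\Psi_2(S)$ if $S$ is ordinary. Given $I$, a fixed set of bounded size fails to be ordinary with probability $O(1/n)$.

Now simulate the algorithm, answering with $\Psi_1$ during preprocessing and with $\Psi_2$ after $u$ arrives. By Markov's inequality, we may cap the second phase at $o(n)$ calls, at the cost of an event of overall probability $o(1)$. The simulated first-phase queries are independent of all the secrets. The second-phase queries and the output depend only on $I$.

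By a union bound, the real run agrees with the simulation and has an ordinary output, except with probability
$$n^p\cdot O(M^{-2p-1})+o(n)\cdot O(1/n)+o(1)=o(1).$$
Some choice of the secrets therefore has $\mathsf E\,g(S)\le\alpha+2\zeta+o(1)$, while $\mathrm{OPT}_c\ge1-3\zeta$. Taking $\zeta$ small proves the theorem. ∎

### 5.2. The Number of Types

The saving $\delta$ in Theorem 1 shrinks as $m$ grows. Under a standard hypothesis, no fixed saving is possible for all $m$.

**Proposition 1.** *Assume SETH for randomized algorithms, and fix $c\ge1$ and $\delta>0$. No algorithm with polynomial preprocessing and query time $n^{1-\delta}$ obtains a constant fraction of $\mathrm{OPT}_c$ for all users with $O(\log^2n)$ types, under Assumptions 1 and 2. This holds even for $k=1$ and $\mathcal M=\mathbb R$.*

The proof, in Appendix A.3, uses unequal type probabilities.

## 6. Conclusion

Sparsity is not needed to optimize offer sets in sub-linear time. For users with a fixed number of types, almost linear preprocessing suffices for every submodular reward in our model. In Euclidean space, the best ratio that holds for all inflation factors $c>1$ is exactly $\alpha\approx0.5600$.

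We have not tried to optimize the exponent $\delta$, which is small. Finding its best value at ratio $\alpha$ remains open, as does the case of many equally likely types.

## A. Additional Proofs

### A.1. Proof of Lemma 2

Put the $N$ items of largest singleton value into $\Lambda$, and let $V'$ be the rest. Every marginal value of an item in $V'$ lies in $[0,W]$. Set $\xi=\epsilon W/k$ and $\beta=\epsilon/(48k^2)$.

For each $j$, start with $\mu$ concentrated on a uniformly random item of $V'$. Repeat the following for at most $\lfloor384k^3/\epsilon^2\rfloor+1$ rounds.

1. Estimate $s_{j,\mu}(v)-\bar s_{j,\mu}$ to within $\xi/4$ for every $v\in V'$. Flag the items whose estimates exceed $\xi/2$.
2. If at most $N$ items are flagged, add them to $\Lambda$ and stop.
3. Otherwise, pick a flagged item $v$ uniformly at random. Replace $\mu$ by $\mu'=(1-\beta)\mu+\beta\mathbf 1_v$, where $\mathbf 1_v$ is the point mass at $v$.

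Let $\mu_j$ be the final distribution. Property 1 and the size bounds are immediate. In total, the supports receive $O(k^4/\epsilon^2)$ items, each drawn uniformly from a set of size at least $N$. This gives property 3.

Property 2 is trivial if $W=0$, so suppose $W>0$. We have $\sum_i\omega_i<1$, and $\omega_i=0$ for $i\ge3k$. Each estimated quantity is therefore the mean of a variable in $[-W,W]$ that can be sampled with $O(k)$ oracle calls. By Hoeffding's inequality, $\mathrm{poly}(k,1/\epsilon,\log n)$ samples per estimate make all estimates accurate with probability at least $1-\epsilon$.

Assume they are accurate. Unflagged items then satisfy the required bound. It remains to show that the procedure stops at step 2. Consider the potential
$$\Phi(\mu)=\sum_i\frac{\omega_i}{i+1}\,\mathsf E\,G(R_{i+1})\in[0,W].$$

Change the law of the $i+1$ draws from $\mu$ to $\mu'$, one draw at a time. Each change adds
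$$\beta\,\mathsf E\big[G(v\mid R')-G(v'\mid R')\big]$$
to $\mathsf E\,G(R_{i+1})$. Here $v'\sim\mu$ is independent of the set $R'$ formed by the other $i$ draws. The law of $R'$ is within total variation distance $i\beta$ of the law of $R_i$ under $\mu$. Summing over the draws and over $i$,
$$\Phi(\mu')-\Phi(\mu)\ \ge\ \beta\big(s_{j,\mu}(v)-\bar s_{j,\mu}\big)-6k\beta^2W\ \ge\ \frac{\beta\xi}{8}=\frac{\epsilon^2W}{384k^3}.$$
Step 3 is thus executed at most $384k^3/\epsilon^2$ times. ∎

### A.2. Proof of Lemma 3

Draw $\lceil n^{2\gamma}\rceil$ landmarks independently and uniformly from $V$. Given $u$, scan them to find the nearest one, $\ell$, and put $r=d(u,\ell)$. Let $\tilde r$ be the smallest power of $1+\theta$ that is at least $r$, with $\tilde r=0$ if $r=0$. By Assumption 2, $\tilde r$ has $\mathrm{polylog}(n)$ possible values.

Call $v$ *close* if $d(u,v)<r$. More than $n^{1-\gamma}$ items are close with probability at most
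$$(1-n^{-\gamma})^{n^{2\gamma}}\le e^{-n^\gamma}.$$
In particular, the expected number of close items is $O(n^{1-\gamma})$.

*Euclidean setting.* Let $\theta=(1-1/c)/8$, and draw $\lceil5\gamma\theta^{-2}\ln n\rceil$ independent Gaussian vectors. The key consists of $\ell$, $\tilde r$, and the signs of the inner products of these vectors with $u-\ell$. The number of keys is as claimed.

Let $\psi$ be the angle between $u-\ell$ and $v-\ell$. Each Gaussian vector gives these two vectors different signs with probability $\psi/\pi$. Let $\tilde\psi$ be $\pi$ times the observed fraction of disagreements, and call $v$ *accurate* if $|\tilde\psi-\psi|\le\theta$. By Hoeffding's inequality, $v$ is inaccurate with probability at most $2n^{-\gamma}$. If $u$ or $v$ coincides with $\ell$, the angle plays no role below, and we count $v$ as accurate.

Let $\tilde d$ be the third side of a triangle whose other sides are $\tilde r$ and $\|v-\ell\|$, meeting at angle $\tilde\psi$. This depends only on $v$ and the key. For accurate $v$, moving one vertex of the triangle shows that
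$$|\tilde d-d(u,v)|\le(\tilde r-r)+r\theta\le2\theta\tilde r.$$
Set $\tau_\kappa(v)=\tilde d+2\theta\tilde r$. With each key, store the list $\Gamma=\{v:\tau_\kappa(v)<\tilde r/2\}$.

An accurate item satisfies $d(u,v)\le\tau_\kappa(v)\le d(u,v)+4\theta\tilde r$. If it lies outside $\Gamma$, then $d(u,v)\ge(1-8\theta)\tau_\kappa(v)=\tau_\kappa(v)/c$, so it is faithful. If it lies in $\Gamma$, then $d(u,v)<\tilde r/2\le r$, so it is close.

Consequently, every unfaithful item outside $\Gamma$ is inaccurate, and every item of $\Gamma$ is inaccurate or close. All three properties follow.

*General setting.* Choose $\theta\in(0,1]$ with $1+2(1+\theta)^2\le c$. The key is $(\ell,\tilde r)$, and $\tau_\kappa(v)=\tilde r+d(\ell,v)$. The triangle inequality gives
$$d(u,v)\le\tau_\kappa(v)\le d(u,v)+2\tilde r.$$
If $r=0$, every item is faithful. Otherwise, every unfaithful item lies within $r'=\tilde r/(1+\theta)^2$ of $u$. Every item within $(1+\theta)r'<r$ of $u$ is close, which gives property 1.

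For each possible $r'$, build $\lceil\log_2n\rceil$ independent near neighbor structures with $c'=1+\theta$ and $\beta=1-\gamma$. Let $\Gamma(u)$ be the union of their answers at radius $r'$. This gives property 2. A given item is unfaithful and unreported with probability at most $e^{-n^\gamma}+1/n$, which gives property 3. ∎

### A.3. Proof of Proposition 1

We use the following consequence of Chen (2020). Let $\mathcal X,\mathcal Y\subseteq\{0,1\}^s$ have size $N$, where $s=\lceil\log^2N\rceil$. Under SETH, no $N^{2-\Omega(1)}$-time algorithm approximates $\max_{x\in\mathcal X,y\in\mathcal Y}\langle x,y\rangle$ within any constant factor.

Make each $x\in\mathcal X$ an item at the origin, and define
$$F(S;\tau)=\max\{s^{-2j}:x\in S,\ x_j=1,\ \tau(x)\le c(2c)^j\},$$
where an empty maximum is zero. A non-zero vector $y$ becomes a user with a type at $(2c)^j$ for each $j$ with $y_j=1$. That type has probability proportional to $s^{2j}$. Assumptions 1 and 2 hold, and $g=g_c$. Up to normalization, $g(\{x\})$ lies between $\langle x,y\rangle$ and $\langle x,y\rangle+1/s$.

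Suppose the excluded algorithm exists, with preprocessing time $n^p$. Split $\mathcal X$ into catalogs of size $n=\lceil N^{1/(2p)}\rceil$. Preprocess each catalog, and query it with every $y\in\mathcal Y$. The total time is $\tilde O(N^{3/2}+N^{2-\delta/(2p)})$.

Consider the catalog and the user that contain an optimal pair. The guarantee in expectation gives a constant-factor approximation for them with constant probability. Repeating the procedure and returning the largest inner product found contradicts Chen's theorem. ∎
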